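\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Hd}{\mathbf{H}[\mathbf{x}]_d}
\newcommand{\Pd}{\mathbf{P}[\mathbf{x}]_d}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title[Lasserre's L\"owner-John theorem]{A short proof of Lasserre's generalization of the L\"owner-John theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\K\subset\R^n$ be compact with nonempty interior and let $d$ be even. Lasserre proved that exactly one form $g$ of degree $d$ minimizes the volume of $\{g\leq1\}$ subject to $g\leq 1$ on $\K$, and he described this form by at most $\binom{n+d-1}{d}$ contact points. We prove his theorem in about a page from Fatou's lemma, separation and Carath\'eodory's theorem. The contact points come from one inequality, found by adding a nonnegative form to the minimizer and rescaling. No differentiability of the volume, multiplier rule or moment theory is needed. The same inequality characterizes minimizers that have real zeros, and an example shows that contact points alone do not suffice for them.
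\end{abstract}

\maketitle

\section{Introduction}

A classical way to simplify a set is to replace it with the smallest ellipsoid around it. This ellipsoid is unique, and its optimality can be checked at finitely many points. By results of John \cite{john} and Ball \cite{ball}, the unit ball is the smallest ellipsoid around a symmetric convex body $\K$ inside it exactly when the identity matrix is a positive combination of at most $n(n+1)/2$ matrices $\x_i\x_i^T$, with $\x_i\in\K$ of norm one.

\subsection*{A problem of higher degree}
Lasserre \cite{lasserre} replaced quadratic forms with forms (homogeneous polynomials) of any even degree $d$, and dropped convexity:

\medskip
{\em $\mathbf{P}_0$: Given a compact set $\K\subset\R^n$, minimize the volume of $\{\x:g(\x)\leq1\}$ over the forms $g$ of degree $d$ for which this set contains $\K$.}
\medskip

His main theorem, restated below as Theorem \ref{main}, gives (a) a unique minimizer, (b) a certificate of optimality made of contact points, when the minimizer is an interior point of the cone of forms of finite volume, and (c) the sufficiency of such a certificate.

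The proof in \cite{lasserre} treats $\mathbf{P}_0$ as a conic program. It computes the volume by a Laplace transform and then differentiates it. It identifies the dual of the cone of polynomials nonnegative on $\K$, using weak-$\star$ compactness of measures, and shows that this dual has an interior point. It then checks Slater's condition, applies the Karush-Kuhn-Tucker (KKT) theorem, and makes the multiplier atomic by a theorem from moment theory.

Some of these steps have since been shortened. Kozhasov and Lasserre \cite[Theorem 1.2]{kl} obtain a unique minimizer over the unit ball of any norm from semicontinuity and strict convexity; the norm $\max_\K|g|$ gives (a). Alonso-Guti\'errez, Gonz\'alez Merino and Villa \cite{agv}, and L\^e and Nguyen-Dang \cite{ln}, derive the volume formula by integrating over levels. These two papers extend the problem to log-concave functions and to intrinsic volumes, respectively. Their optimality conditions are still KKT conditions, and we know of no earlier proof of (b) and (c) by another route.

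\subsection*{Contribution}
We prove all of Theorem \ref{main} in Lemma \ref{levels} and \S\ref{proofmain}. The main saving is in (b) and (c). Let $g^*$ be the minimizer, let $h$ be a nonnegative form and let $t>0$. Comparing $g^*$ with the competitor $(g^*+th)/(1+t\max_\K h)$ gives
\[
\int_{\R^n}h\,e^{-g^*}d\x\;\leq\;\Big(\max_\K h\Big)\int_{\R^n}g^*e^{-g^*}d\x .
\]
Under the hypothesis of (b) this extends at once to all forms $h$. It then says that the left side, normalized, is an average of values of $h$ on $\K$. Taking $h=g^*$ shows that only contact points enter the average. Part (c) is the inequality $e^u\geq1+u$, and part (a) follows by completing a square.

The argument also gives a stability estimate, and a necessary and sufficient condition with no interior hypothesis (Theorem \ref{boundary}). Neither these nor \S\ref{general} are needed for the main proof.

Several ingredients are borrowed. Lemma \ref{levels} is known \cite{ms,lasserre}, and its proof here is essentially that of \cite{agv,ln}. For ellipsoids, the use of separation and Carath\'eodory's theorem goes back to John \cite{john}; see Gruber and Schuster \cite{gs} for a short version. Expressing optimality through a maximum over all of $\K$ is familiar from the equivalence theorem of Kiefer and Wolfowitz \cite{kw}. The proof of (a) imitates the usual proof of the projection theorem in Hilbert space, and that of (c) is the tangent inequality for a convex function, applied under the integral sign.

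\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
Fix $n\geq1$ and an even $d\geq2$, and put $\kappa:=n/d$. The space $\Hd$ of real forms of degree $d$ on $\R^n$ has the basis $(\x^\alpha)_{|\alpha|=d}$ and dimension $N:=\binom{n+d-1}{d}$. For $g\in\Hd$ let
\[
\G_1:=\{\x:g(\x)\leq1\},\qquad F(g):=\int_{\R^n}e^{-g}\,d\x\in(0,\infty].
\]
Let $\Pd$ be the set of $g\in\Hd$ with $\vol(\G_1)<\infty$. Its interior is taken in $\Hd$. A dilation of the variable shows that
\begin{equation}\label{scale}
F(cg)=c^{-\kappa}F(g),\qquad c>0.
\end{equation}
We write $\delta_\x$ both for the Dirac measure at $\x$ and for the element $h\mapsto h(\x)$ of the $N$-dimensional dual space $\Hd^*$. All integrals are Lebesgue integrals, so an integral with a finite value converges absolutely.

\subsection{A preliminary result}

\begin{lemma}\label{levels}
A form $g\in\Hd$ belongs to $\Pd$ if and only if $F(g)<\infty$. In that case $g\geq0$ on $\R^n$, and
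\[
F(g)=\Gamma(1+\kappa)\vol(\G_1),\qquad \int_{\R^n}g\,e^{-g}\,d\x=\kappa F(g).
\]
\end{lemma}

\begin{proof}
Since $\vol(\G_1)\leq eF(g)$, finiteness of $F(g)$ implies $g\in\Pd$. Now let $g\in\Pd$. The open cone $\{g<0\}$ has finite volume, so it is empty. By homogeneity $\vol\{g\leq y\}=y^\kappa\vol(\G_1)$ for $y>0$. Thus $g$ carries Lebesgue measure to the measure $\kappa\vol(\G_1)\,y^{\kappa-1}dy$ on $(0,\infty)$. Integrate $e^{-y}$ and $ye^{-y}$ against it.
\end{proof}

\section{Main result}

Call $g\in\Hd$ {\em feasible} if $g\leq1$ on $\K$. By Lemma \ref{levels}, problem $\mathbf{P}_0$ has the same minimizers as
\[
\mathcal{P}:\qquad\rho:=\inf\{F(g):g\in\Hd\text{ feasible}\}.
\]
This is a convex problem, because the exponential is convex and the constraints are linear in $g$.

\begin{thm}[Lasserre \cite{lasserre}]\label{main}
Let $\K\subset\R^n$ be a compact set whose interior is not empty.

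{\rm (a)} Problem $\mathcal{P}$ has exactly one minimizer $g^*$, and $g^*\in\Pd$.

{\rm (b)} Suppose that $g^*\in\inte(\Pd)$. Then some finite positive Borel measure $\mu^*$ on $\K$ satisfies
\begin{gather}
\int_{\R^n}\x^\alpha e^{-g^*}d\x=\int_\K\x^\alpha\,d\mu^*,\qquad|\alpha|=d,\label{moments}\\
\int_\K(1-g^*)\,d\mu^*=0,\qquad\mu^*(\K)=\frac nd\int_{\R^n}e^{-g^*}d\x.\label{mass}
\end{gather}
It is supported on the contact set $V:=\{\x\in\K:g^*(\x)=1\}$, and its support can be chosen to have at most $\binom{n+d-1}{d}$ points.

{\rm (c)} Let $g\in\Hd$ be feasible. Suppose that there are points $\x_1,\dots,\x_s\in\K$ with $g(\x_i)=1$, and weights $\lambda_i>0$, such that
\[
\int_{\R^n}\x^\alpha e^{-g}\,d\x=\sum_{i=1}^s\lambda_i\,\x_i^\alpha,\qquad|\alpha|=d.
\]
Then $g=g^*$.
\end{thm}

The proof is in \S\ref{proofmain}. It also shows that every feasible $g$ satisfies
\begin{equation}\label{stable}
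\int_\K(g-g^*)^2\,d\x\;\leq\;4e\,\big(F(g)-\rho\big).
\end{equation}
So for any scheme that produces feasible forms, such as the hierarchy of \cite[\S5]{lasserre}, the error in the value controls the error in the form.

\subsection{On the contact points}
The interior of $\Pd$ consists of the positive definite forms. Indeed, these make up an open subset of $\Pd$, and an interior point $g$ satisfies $g-\epsilon\|\x\|^d\geq0$ for some $\epsilon>0$. Hence (b) leaves out the minimizers that vanish at a nonzero point. For these, \cite{lasserre} mentions a condition in terms of subgradients. An explicit condition is available: the zeros of $g^*$ act as further contact points, with the opposite sign.

\begin{thm}\label{boundary}
Let $\K$ be as in Theorem \ref{main}. A feasible form $g$ equals $g^*$ if and only if there are points $\x_1,\dots,\x_s\in\K$ with $g(\x_i)=1$, weights $\lambda_i>0$, and points $\z_1,\dots,\z_r\in\R^n$ $(r\geq0)$ with $g(\z_j)=0$, such that
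\begin{equation}\label{signed}
\int_{\R^n}\x^\alpha e^{-g}\,d\x=\sum_{i=1}^s\lambda_i\,\x_i^\alpha-\sum_{j=1}^r\z_j^\alpha,\qquad|\alpha|=d.
\end{equation}
One can take $r+s\leq\binom{n+d-1}{d}$.
\end{thm}

The proof is in \S\ref{proofboundary}.

\section*{Example}

Theorem \ref{main}(b) is sometimes quoted without its interior hypothesis, for instance in the introduction of \cite{agv}. The hypothesis is needed, and so is the second sum in (\ref{signed}).

\begin{proposition}
For $n=7$ and $d=4$ there is a compact set $\K$ with nonempty interior such that no measure on $V$ satisfies (\ref{moments}).
\end{proposition}

\begin{proof}
Write $\x=(\bu,t)\in\R^6\times\R$ and let $g:=\|\bu\|^2(\|\bu\|^2+t^2)$. In polar coordinates, $\int\|\x\|^4e^{-g}d\x$ is a constant times the integral of $\|\bu\|^{-11/2}$ over the sphere $S^6$. This is finite because $11/2<6$. So $L(h):=\int he^{-g}d\x$ is finite for every quartic form $h$. Put
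\[
A:=L(\|\bu\|^4),\qquad B:=L(\|\bu\|^2t^2),\qquad C:=L(t^4),
\]
and fix $T>\max(B/A,\,C/B)$. Let $\K$ be the union of the ball $\{\|\x\|\leq1/2\}$ and the sets
\[
V_0:=\{g=1,\ t=0\},\qquad V_1:=\{g=1,\ t^2=T\|\bu\|^2\}.
\]
Then $g$ is feasible, with contact set $V_0\cup V_1$. Each $V_i$ is an orbit of the group $O(6)\times O(1)$; let $\sigma_i$ be its invariant probability measure. For every quartic form $h$,
\[
L(h)=\Big(A-\frac BT\Big)\int h\,d\sigma_0+\Big(B+\frac BT\Big)\int h\,d\sigma_1-(BT-C)\,h(\mathbf{0},1).
\]
Indeed, both sides are unchanged when $h$ is averaged over the group, and they agree on $\|\bu\|^4$, $\|\bu\|^2t^2$ and $t^4$, which span the invariant quartics.

Since $g^*$ is feasible and nonnegative, it follows that $L(g^*)\leq A+B=L(g)$. Integrating $e^{-g}\leq e^{-g^*}+(g^*-g)e^{-g}$ gives $F(g)\leq\rho$, so $g=g^*$. Finally, $q:=t^2(T\|\bu\|^2-t^2)$ vanishes on $V=V_0\cup V_1$, whereas $L(q)=BT-C>0$.
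\end{proof}

\section{The general case}\label{general}

Lasserre also lets the center move. His result for that problem follows from Theorem \ref{main} and a compactness argument.

\begin{thm}[Lasserre \cite{lasserre}]\label{center}
Let $\K$ be as in Theorem \ref{main}.

{\rm (a)} Among the pairs $(\ba,g)\in\R^n\times\Pd$ with $\K\subset\ba+\G_1$, some pair minimizes $\vol(\G_1)$.

{\rm (b)} If $(\ba^*,g^*)$ is a minimizing pair and $g^*\in\inte(\Pd)$, then the conclusions of Theorem \ref{main}(b) hold with $\K-\ba^*$ in place of $\K$.
\end{thm}

The proof is in \S\ref{proofcenter}.

\section{Conclusion}

The contact points in Lasserre's theorem come from comparing the minimizer with one explicit family of competitors. The comparison is valid for every minimizer. The interior hypothesis serves only to pass from nonnegative forms to all forms, and without it the certificate may have to include zeros of the minimizer.

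\section{Appendix}

\subsection{Two facts on convex sets}
We use the following textbook facts about a finite-dimensional real vector space; see \cite[\S11 and \S17]{rockafellar}.

\smallskip
{\em Separation.} If a point $p$ lies outside a nonempty closed convex set $D$, then some linear functional $\varphi$ satisfies $\varphi(p)>\sup_D\varphi$.

\smallskip
{\em Carath\'eodory's theorem.} A convex combination of points of an affine space of dimension $k$ is a convex combination of at most $k+1$ of them. In particular, the convex hull of a compact set is compact. A nonnegative combination of vectors in a vector space of dimension $k$ is a nonnegative combination of at most $k$ of them.

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

\begin{proof}
(a) A small positive multiple of $\|\x\|^d$ is feasible, so $\rho<\infty$. Let $g,h\in\Pd$ be feasible. Their midpoint is feasible too. On $\K$ both take values in $[0,1]$, where the slope of $e^{-y/2}$ has modulus at least $1/(2\sqrt e)$. Hence
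\begin{align*}
F(g)+F(h)-2\rho\;&\geq\;F(g)+F(h)-2F\Big(\frac{g+h}2\Big)\\
&=\;\int_{\R^n}\big(e^{-g/2}-e^{-h/2}\big)^2d\x\;\geq\;\frac1{4e}\int_\K(g-h)^2\,d\x.
\end{align*}
As $\K$ has an interior point, the $L^2(\K)$ norm is a norm on the finite-dimensional space $\Hd$. A minimizing sequence is therefore Cauchy, and its coefficients converge to those of a feasible form $g^*$. Fatou's lemma gives $F(g^*)\leq\rho$, so $g^*$ is a minimizer and lies in $\Pd$. Taking $h=g^*$ above gives (\ref{stable}), and with it uniqueness.

\medskip
(b) Put $L(h):=\int_{\R^n}he^{-g^*}d\x$ and $m:=\kappa\rho>0$. By Lemma \ref{levels}, $L(g^*)=m$.

Let $h\in\Hd$ be nonnegative on $\R^n$, let $M:=\max_\K h$, and let $t>0$. The form $(g^*+th)/(1+tM)$ is feasible. So (\ref{scale}) and Bernoulli's inequality give
\[
F(g^*+th)\;\geq\;(1+tM)^{-\kappa}\rho\;\geq\;\rho-tmM,
\]
which can be rewritten as
\[
\int_{\R^n}\frac{1-e^{-th}}{t}\,e^{-g^*}d\x\;\leq\;mM.
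\]
The integrand is nonnegative. Letting $t\downarrow0$, Fatou's lemma yields
\begin{equation}\label{key}
L(h)\;\leq\;m\max_\K h.
\end{equation}
In particular $L(\|\x\|^d)<\infty$. Since $|\x^\alpha|\leq\|\x\|^d$ for $|\alpha|=d$, the functional $L$ is a well-defined element of $\Hd^*$.

Now suppose $g^*\in\inte(\Pd)$, and let $h\in\Hd$ be arbitrary. For large $c>0$ we have $g^*+h/c\in\Pd$, hence $h+cg^*\geq0$. Applying (\ref{key}) to this form, and using $g^*\leq1$ on $\K$, we get $L(h)+cm\leq m(\max_\K h+c)$. So (\ref{key}) holds for every $h\in\Hd$.

The linear functionals on $\Hd^*$ are the maps $\ell\mapsto\ell(h)$ with $h\in\Hd$. By (\ref{key}), none of them separates $L/m$ from the compact convex set $\conv\{\delta_\x:\x\in\K\}$. Therefore $L/m$ is a finite sum
\[
L/m=\sum_{i=1}^sp_i\,\delta_{\x_i},\qquad\x_i\in\K,\quad p_i>0,\quad\sum_{i=1}^sp_i=1.
\]
Evaluating at $g^*$ gives $1=\sum_ip_i\,g^*(\x_i)$. As $g^*(\x_i)\leq1$, every $\x_i$ lies in $V$. Thus the $\delta_{\x_i}$ lie in the affine hyperplane $\{\ell:\ell(g^*)=1\}$, which has dimension $N-1$, and by Carath\'eodory's theorem we may take $s\leq N$. The measure $\mu^*:=m\sum_ip_i\delta_{\x_i}$ satisfies (\ref{moments}) and (\ref{mass}).

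\medskip
(c) The inequality $e^u\geq1+u$, with $u=g-g^*$, gives
\begin{equation}\label{tangent}
e^{-g}\;\leq\;e^{-g^*}+(g^*-g)\,e^{-g}.
\end{equation}
By hypothesis the last term is integrable, with integral $\sum_i\lambda_i(g^*(\x_i)-1)\leq0$. Hence $F(g)\leq\rho$, and $g=g^*$ by (a).
\end{proof}

\subsection{Proof of Theorem \ref{boundary}}\label{proofboundary}

\begin{proof}
If (\ref{signed}) holds, the last term of (\ref{tangent}) has integral
\[
\sum_i\lambda_i\big(g^*(\x_i)-1\big)-\sum_jg^*(\z_j)\;\leq\;0,
\]
so $g=g^*$ as before.

For the converse, keep $L$ and $m$ from \S\ref{proofmain}. There we showed, without the interior hypothesis, that $L\in\Hd^*$ and that (\ref{key}) holds for all nonnegative forms. Let $Q$ be the set of finite sums of functionals $\delta_\z$, $\z\in\R^n$. Since $c\,\delta_\z=\delta_{c^{1/d}\z}$ in $\Hd^*$ for $c\geq0$, the set $Q$ is the cone over the compact convex set $\conv\{\delta_\z:\|\z\|=1\}$. Each element of this base takes the value $1$ at $\|\x\|^d$, so $Q$ is closed. Hence
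\[
D:=m\conv\{\delta_\x:\x\in\K\}-Q
\]
is closed and convex. For $h\in\Hd$, the supremum of $\ell(h)$ over $\ell\in D$ is $m\max_\K h$ if $h\geq0$ on $\R^n$, and $+\infty$ otherwise. By (\ref{key}) and separation, $L\in D$. That is,
\[
L=\sum_i\lambda_i\delta_{\x_i}-\sum_j\delta_{\z_j},\qquad\x_i\in\K,\quad\lambda_i>0,\quad\sum_i\lambda_i=m.
\]
Evaluating at $g^*$ gives $\sum_i\lambda_i(1-g^*(\x_i))+\sum_jg^*(\z_j)=0$. All terms are nonnegative, so $g^*(\x_i)=1$ and $g^*(\z_j)=0$. By Carath\'eodory's theorem, $L$ is a positive combination of at most $N$ of the vectors $\delta_{\x_i}$ and $-\delta_{\z_j}$. Rescaling the remaining $\z_j$ absorbs their weights.
\end{proof}

\subsection{Proof of Theorem \ref{center}}\label{proofcenter}

\begin{proof}
(a) Let $(\ba_k,g_k)$ be a minimizing sequence, and let $\K$ contain the ball with center $\bb$ and radius $R>0$. The set $\ba_k+\{g_k\leq1\}$ is star-shaped about $\ba_k$ and contains this ball. So it contains a cone of height $\|\ba_k-\bb\|$ over an $(n-1)$-dimensional disc of radius $R$. The volumes are bounded, hence so is $(\ba_k)$, and we may assume that $\ba_k\to\ba^*$.

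For large $k$, we have $0\leq g_k\leq1$ on the ball with center $\bb-\ba^*$ and radius $R/2$. So $(g_k)$ is bounded in $\Hd$, and we may assume that $g_k\to g^*$. Then $g^*(\x-\ba^*)\leq1$ for $\x\in\K$. By Fatou's lemma and Lemma \ref{levels}, $(\ba^*,g^*)$ is a minimizing pair.

(b) The form $g^*$ is the minimizer of $\mathcal{P}$ for the set $\K-\ba^*$, so Theorem \ref{main}(b) applies.
\end{proof}

\end{document}
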